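# MINIMAX-OPTIMAL, DIMENSION-FREE ERROR BOUNDS FOR A STOCHASTIC APPROXIMATION ALGORITHM FOR QUASI-STATIONARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Keywords: Stochastic approximation, quasi-stationary distribution, averaging, minimax rate.

**Abstract**

A quasi-stationary distribution can be estimated by restarting an absorbed Markov chain from its own occupation measure. For finite chains, Blanchet, Glynn and Zheng proved consistency and, under an eigenvalue condition, a Central Limit Theorem. We extend their theorem to general state spaces and larger step sizes, with error bounds that hold after any number $n$ of iterations. With step size $n^{-1/2}$, the averaged iterates have mean error at most $Ct_*/\sqrt n$. Here $t_*$ is a relaxation time, unknown to the algorithm, and $C$ does not involve the number of states. No procedure that simulates as many transitions has a smaller worst-case order of error. The original step size can need $\exp(ct_*)$ iterations, even under the eigenvalue condition. As an application, polynomially many iterations suffice for the contact process on a vertex-transitive graph, at every infection rate.

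2020 Mathematics Subject Classification: Primary 60J22; Secondary 62L20, 65C05

## 1. Introduction

The procedure studied here goes back to Aldous, Flannery and Palacios [1], and was developed for interacting particle systems in [12]. One runs the chain until absorption, records the states visited during this *tour*, and starts the next tour from a randomly chosen recorded state. The transition matrix is never stored, so the method is meant for very large state spaces.

Let $Q$ be a finite irreducible substochastic matrix with principal eigenvalue $\lambda_*<1$. Blanchet, Glynn and Zheng [7, Theorem 3.1] proved that the estimator converges almost surely, and that it satisfies a Central Limit Theorem (CLT) at rate $n^{-1/2}$ if
$$\operatorname{Re}\frac1{1-\lambda}<\frac1{2(1-\lambda_*)}\quad\text{for every eigenvalue }\lambda\ne\lambda_*. \tag{1}$$
They removed (1) for a variant that projects onto the simplex and averages [7, Theorem 4.1].

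For finite chains, Benaïm and Cloez [5] obtained rates and CLTs for general step sizes, and [8] treats interacting copies. Urn theory describes the fluctuations when (1) fails [15], and reducible chains are analyzed in [3]. Almost sure convergence has been extended to compact spaces [6], non-compact spaces [19] and diffusions [4, 22]. Janson, Mailler and Villemonais [16] proved $L^2$ bounds and fluctuation theorems for urns with infinitely many colours. Their urns are balanced, which excludes tours of random length.

These results do not say how many tours a given accuracy requires on a large or slowly relaxing chain, or whether another method needs fewer. This paper answers both questions. Our contributions are the following.

- With step size $n^{-1/2}$ and averaging, the mean error is at most $Ct_*/\sqrt n$ for every $n$, on any measurable state space (Theorem 3.1 i)). No projection or tuning is needed. With occasional restarts from the initial law, the right eigenfunction need not be bounded away from zero.
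- This order is minimax optimal among all procedures that access the chain by simulation (Proposition 4.2).
- A square root CLT holds for averaged iterates in the same generality, without (1) (Theorem 3.1 ii)). Part iii) contains Theorem 3.1 of [7] and adds a dimension-free bound to it.
- The original algorithm can need exponentially many tours under (1), and no step size $n^{-\alpha}$ with $1/2<\alpha\le1$ attains the optimal order (Proposition 4.1).
- For the contact process, a number of tours polynomial in the number of sites suffices (Corollary 4.2).

Time-uniform bounds are known for Fleming–Viot particle systems [9, 10, 17], a different method whose population size is fixed in advance. There are also finite-sample results for general stochastic approximation in Euclidean space, such as [18]. We do not know of an earlier bound for the present algorithm with optimal dependence on the relaxation time.

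Several ideas are borrowed. Averaging is the method of Ruppert and Polyak; see [20]. Bach [2] showed, for logistic regression, that averaging with steps of order $n^{-1/2}$ adapts to unknown curvature. That the mean dynamics is a time-changed, normalized linear flow is used in [5, 7]. Our extra coordinate is a dummy colour as in [15], and our quadratic form is the classical solution of a Lyapunov equation. Mixing in a fixed law is a familiar safeguard in Monte Carlo [14].

Section 2 gives the setting, and Section 3 the algorithm and main theorem. Section 4 states the lower bounds and two consequences. Proofs occupy Sections 5–7.

## 2. Quasi-stationary Distribution: Setting and Relaxation Time

Let $Q$ be a sub-Markov kernel on a measurable space $\mathcal X$. Let $\{X_k\}$ be the associated chain, which jumps to an absorbing state $\partial$ at time $\tau\ge1$. We write $\mu f$ or $\mu(f)$ for $\int f\,d\mu$.

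Suppose that a probability measure $\mu_*$, a function $h\ge0$ and $\lambda_*\in(0,1)$ satisfy
$$\mu_*Q=\lambda_*\mu_*,\qquad Qh=\lambda_*h,\qquad \mu_*h=1 .$$
Then $\mu_*$ is quasi-stationary, and under it $\tau$ is geometric with mean $\rho=1/(1-\lambda_*)$. Put
$$G=\rho^{-1}\sum_{k\ge0}Q^k,\qquad S_t=\exp(t(G-I)).$$

**Assumption 1.** *There are $K\ge1$ and $t_*\ge3/2$ such that $h\le K$, $\sup_xE_x\tau\le K\rho$, and*
$$\|S_tf-\mu_*(f)h\|_\infty\le Ke^{-t/t_*}\|f\|_\infty$$
*for all bounded measurable $f$ and all $t\ge0$.*

We call $t_*$ the relaxation time. By the Perron–Frobenius theorem, a finite irreducible $Q$ satisfies Assumption 1 with $\min h>0$, for any $t_*\ge3/2$ such that
$$\frac1{t_*}<1-\max_{\lambda\neq\lambda_*}\operatorname{Re}\frac{1-\lambda_*}{1-\lambda}.$$
In particular, (1) holds exactly when some $t_*<2$ is admissible.

More generally, suppose that $h\le K_0$ and, for some $\theta\in(0,1)$,
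$$\|\lambda_*^{-k}Q^kf-\mu_*(f)h\|_\infty\le K_0\theta^k\|f\|_\infty,\qquad k\ge0. \tag{2}$$
We have $S_t=F_t(Q/\lambda_*)$, where $F_t(x)=\exp\{t[(1-\lambda_*)/(1-\lambda_*x)-1]\}$ is a probability generating function. Evaluating $F_t(\theta)$ shows that Assumption 1 holds with $K=2K_0$ and any
$$t_*\ge\max\Big\{\frac32,\ 1+\frac{1-\lambda_*}{\lambda_*(1-\theta)}\Big\}. \tag{3}$$

For example, (2) holds for Brownian motion killed on leaving a bounded domain and observed at integer times. Indeed, $Q$ then has a spectral gap in $L^2$ and maps $L^2$ boundedly into the bounded functions. In this example $\inf h=0$.

## 3. Finite-Sample Analysis of the Algorithm

### 3.1. The Recursion with a General Step Size

Fix $\alpha\in[1/2,1]$ and put $\varepsilon_n=(n+1)^{-\alpha}$. Fix a probability measure $\mu_0$ and $T_0\in[1,K\rho]$. The choice $T_0=1$ is always allowed, and any $T_0\ge1$ is allowed after enlarging $K$.

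Notation:

- The $n$-th tour has length $\tau_n$ and occupation measure $\xi_n=\sum_{k<\tau_n}\delta_{X_k^{(n)}}$.
- $E_n$ denotes expectation given the first $n$ tours.
- Tour $n+1$ starts from $\pi_n=(1-\varepsilon_{n+1})\mu_n+\varepsilon_{n+1}\eta_n$, with $\eta_n$ specified below.

The recursion and its average are
$$T_n=(1-\varepsilon_n)T_{n-1}+\varepsilon_n\tau_n,\qquad
\mu_n=\frac{(1-\varepsilon_n)T_{n-1}\mu_{n-1}+\varepsilon_n\xi_n}{T_n},\qquad
v_n=\frac1n\sum_{k=0}^{n-1}\mu_k .$$

We consider two versions.

- The *plain* version takes $\eta_n=\mu_n$, so that $\pi_n=\mu_n$. Here we set $a=\inf h$. For $\alpha=1$ this is the algorithm of [7].
- The *refreshed* version takes $\eta_n=\mu_0$. Here we set $a=\min\{1,\mu_0h\}$.

In both versions $\eta_n(h)\ge a$. Refreshing is useful because, with steps larger than $1/n$, algorithms of this type can be trapped where $h$ vanishes [3, 6].

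### 3.2. Convergence Result: Error Bounds and CLT

For bounded $f$, and for bounded $\varphi$ with $\mu_*\varphi=0$, define
$$\bar f=f-\mu_*f,\qquad g=\int_0^\infty S_t\bar f\,dt,\qquad
\sigma^2(\varphi)=\rho^{-2}E_{\mu_*}\Big(\sum_{k<\tau}\varphi(X_k)\Big)^2 .$$

**Theorem 3.1.** *Suppose that Assumption 1 holds and $a>0$. Use either version if $\alpha<1$, and the plain version if $\alpha=1$. Let $f$ be measurable with $|f|\le1$. The following bounds hold for all $n\ge1$.*

*i) If $\alpha=1/2$, then*
$$E|v_nf-\mu_*f|\le \frac{C\,t_*}{\sqrt n}. \tag{4}$$

*ii) If $1/2<\alpha<1$, then $n^{1/2}(v_nf-\mu_*f)\Rightarrow N(0,\sigma^2(g))$. With $\delta=\min\{\alpha-1/2,(1-\alpha)/2\}$,*
$$E|v_nf-\mu_*f|\le\sigma(g)n^{-1/2}+Cn^{-1/2-\delta}.$$

*iii) For every $\alpha\in[1/2,1]$, $(\mu_nf,T_n)\to(\mu_*f,\rho)$ almost surely. If $\alpha<1$ or $t_*<2$, then*
$$E|\mu_nf-\mu_*f|^2+E|T_n/\rho-1|^2\le Ct_*^2\varepsilon_n, \tag{5}$$
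*and, with $\iota=1$ if $\alpha=1$ and $\iota=0$ otherwise,*
$$\varepsilon_n^{-1/2}(\mu_nf-\mu_*f)\Rightarrow N\Big(0,\int_0^\infty e^{\iota t}\sigma^2(S_t\bar f)\,dt\Big).$$

*For $\alpha=1/2$ one can take $C=c_0(K/a)^{c_0}$, with $c_0$ an absolute constant. For $1/2<\alpha<1$ one can take $C=c_0(Kt_*/a)^{c_0}$, with $c_0$ depending only on $\alpha$. For $\alpha=1$, $C$ depends only on $K$, $a$ and $t_*$.*

For a finite chain and $\alpha=1$, part iii) and the Cramér–Wold device give Theorem 3.1 of [7]. For countable $\mathcal X$, applying (4) to random signs and using Khintchine's inequality gives a bound of the same order for $E\|v_n-\mu_*\|_{\ell^2}$. We have not optimized the dependence on $K$ and $a$.

*Sketch of Proof of Theorem 3.1:* Linearizing at $\mu_*$ loses powers of $t_*$, so we use the linear structure globally. We split the unnormalized state into a principal coordinate $y$ and a remainder $z$, measured in a Hilbert seminorm adapted to $f$. The Lyapunov function is
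$$\frac{\|z\|}{y+b\|z\|},\qquad b\text{ of order }t_*\varepsilon_n .$$
It is homogeneous of degree zero, so the normalization in the recursion drops out. The term $b\|z\|$ keeps it finite when $y$ is small, where restarts from $\eta_n$ supply the drift. The dissipation in the resulting drift inequality then controls the error terms of a homogeneous Poisson equation for the averages. The complete proof is in Section 5. □

## 4. Optimality of the Rate and Consequences

### 4.1. Counterexample for Smaller Step Sizes

**Proposition 4.1.** *For every integer $L\ge2$ there are a finite irreducible $Q$, an initial condition and an indicator function $f$ with the following properties. Condition (1) holds, and Assumption 1 holds with $h=1$, $K=11$ and $t_*=L$. For the plain version, both $E|\mu_nf-\mu_*f|$ and $E|v_nf-\mu_*f|$ are at least $1/4$ whenever*
$$n+1\le e^{L/48}\quad(\alpha=1),\qquad n+1\le\big((1-\alpha)L/48\big)^{1/(1-\alpha)}\quad(\alpha<1).$$

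By (4), $O(L^2)$ tours suffice on this example when $\alpha=1/2$. Thus (4), with $C$ independent of $t_*$, fails for every $\alpha\in(1/2,1]$.

### 4.2. A Lower Bound for All Simulation Procedures

A *simulation procedure* repeatedly selects a state and observes one transition from it. Its selections and its stopping rule may be adaptive and randomized. At the end it returns an estimate $\hat v$. The computation of $v_n$ is such a procedure, and uses at most $K\rho n$ transitions in expectation.

**Proposition 4.2.** *Fix $\rho\ge2$, $t_*\ge4$ and $n\ge1$. Consider the irreducible two-state matrices with this $\rho$ that satisfy Assumption 1 with $K=3$, this $t_*$, and $\min h\ge1/2$. If a simulation procedure uses at most $3\rho n$ transitions in expectation on each of them, then on one of them*
$$E|\hat v-\mu_*(\{1\})|\ge\frac1{80}\min\Big\{1,\frac{t_*}{\sqrt n}\Big\}.$$

### 4.3. Combining the Optimal Bound with the CLT

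Parts i) and ii) use different step sizes. Two runs give one estimator with both properties.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, let $A_n$ and $A_n'$ be the values of $v_nf$ for $\alpha=1/2$ and $\alpha=2/3$. Let $\hat v_n$ be the point nearest to $A_n'$ among those within distance $n^{-1/2}\log(n+1)$ of $A_n$. Then $n^{1/2}(\hat v_n-\mu_*f)\Rightarrow N(0,\sigma^2(g))$, and $\hat v_n$ satisfies (4) with a constant of the same form.*

### 4.4. The Contact Process

Take a connected vertex-transitive graph with $L\ge2$ sites, and $\beta>0$. At each step choose a uniform site. With probability $1/(1+\beta)$ it becomes healthy. Otherwise, if it is infected, it infects a uniform neighbour. This is the uniformized contact process, absorbed when all sites are healthy.

**Corollary 4.2.** *There is an absolute constant $c_1$ such that the plain version with $\alpha=1/2$ and $T_0=1$ satisfies*
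$$E|v_nf-\mu_*f|\le L^{c_1}n^{-1/2}$$
*for every such graph, every $\beta$, every $\mu_0$, every $n$, and every automorphism-invariant $f$ with $|f|\le1$.*

This bounds the number of tours. Their mean length is at most $L\rho$, which can be exponential in $L$ in the supercritical phase.

## 5. Proofs of Main Results

The letters $C,c$ denote positive constants that may change between lines, with $C$ and $1/c$ of the form specified in Theorem 3.1. They may also depend on the order of a moment being estimated. In particular, **for $\alpha=1/2$ they do not depend on $t_*$.**

### 5.1. Proof of Theorem 3.1: Convergence

#### 5.1.1. Auxiliary Results

For a tour with length $\tau$ and occupation measure $\xi$, put $\Lambda=1+\tau/\rho$ and $\chi=\xi(h)/\rho$. Note that $\chi\le K\Lambda$ and $E_x\chi=h(x)$.

**Lemma 5.1.** *For every integer $j\ge1$ and every $x$, $E_x\Lambda^j\le C$ and $E_x(\chi\Lambda^j)\le Ch(x)$.*

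*Proof of Lemma 5.1:* We have $\tau^j\le j\sum_{k<\tau}(\tau-k)^{j-1}$. The Markov property and induction give Khas'minskii's bound $E_x\tau^j\le j!(K\rho)^j$. On $\{k<\tau\}$ we have $\Lambda\le(1+k/\rho)(1+(\tau-k)/\rho)$. Since $Q^kh=\lambda_*^kh$,
$$E_x(\chi\Lambda^j)\le Ch(x)\rho^{-1}\sum_{k\ge0}\lambda_*^k(1+k/\rho)^j\le Ch(x)E_{\mu_*}\Lambda^j.\qquad\square$$

Define $M_n=T_n/\rho$ and $y_n=M_n\mu_n(h)$.

**Lemma 5.2.** *For every $j\ge1$, $EM_n^j\le C$ and $P(M_n>2K)\le C\varepsilon_n^j$. In the plain version, also $P(y_n<a/2)\le C\varepsilon_n^j$.*

*Proof of Lemma 5.2:* Write $M_n=w_0T_0/\rho+\sum_{k=1}^nw_k\tau_k/\rho$, where $w_k=\varepsilon_k\prod_{i=k+1}^n(1-\varepsilon_i)$. The weights sum to one. They are nondecreasing because $1/\varepsilon_k-1/\varepsilon_{k-1}\le1$, so all are at most $\varepsilon_n$.

Replacing each $\tau_k$ by $E_{k-1}\tau_k$ gives a sum at most $K$. By the Burkholder and Minkowski inequalities, the difference has $L^{2j}$ norm at most $C(\sum w_k^2)^{1/2}\le C\varepsilon_n^{1/2}$. Markov's inequality gives the tail bound.

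The same argument applies to $y_n$. In the plain version its sum of conditional means is at least $a(1-w_0)$, which is at least $3a/4$ once $\varepsilon_n\le1/4$. □

#### 5.1.2. Coordinates and a Hilbert Seminorm

Extend functions on $\mathcal X$, including $h$, $\bar f$ and $g$, by zero at $\partial$. Define
$$\bar G(x,\cdot)=G(x,\cdot)+\delta_\partial\ \ (x\in\mathcal X),\qquad \bar G(\partial,\cdot)=0,\qquad B=\bar G-I,\qquad\bar\mu=\mu_*+\delta_\partial .$$
Then $Bh=0$, $\bar\mu B=0$, $Bg=-\bar f$ and $\|B\|_\infty\le3K$.

On functions vanishing at $\partial$, $e^{tB}$ acts as $S_t$. The function $e^{tB}1_\partial$ equals $e^{-t}$ at $\partial$ and $\int_0^te^{-(t-r)}S_r1\,dr$ on $\mathcal X$. Since $t_*\ge3/2$, Assumption 1 yields
$$\|e^{tB}\varphi-\bar\mu(\varphi)h\|_\infty\le5Ke^{-t/t_*}\|\varphi\|_\infty. \tag{6}$$

Let $\vartheta=1/2$, except that $\vartheta=(2+t_*)/4$ when $\alpha=1$ and $t_*<2$. For a finite signed measure $z$ on $\mathcal X\cup\{\partial\}$ with $z(h)=0$, define two Hilbert seminorms by
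$$[z]^2=\sum_{\varphi\in\{\bar f,\,1_\partial,\,1_{\mathcal X}\}}\ \sum_{j\ge0}\Big(\frac{z(B^j\varphi)}{(6K)^j}\Big)^2,\qquad
\|z\|^2=\frac1{t_*}\int_0^\infty e^{2\vartheta t/t_*}[ze^{tB}]^2dt .$$
Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $\|\cdot\|$. By (6), both seminorms are at most $C$ times the total variation norm.

**Lemma 5.3.** *For such $z$,*
$$-2t_*\langle z,zB\rangle=[z]^2+2\vartheta\|z\|^2,\qquad [z]^2\le12Kt_*\|z\|^2,\qquad |z(g)|\le t_*\|z\|.$$

*Proof of Lemma 5.3:* For the identity, integrate the derivative of $e^{2\vartheta t/t_*}[ze^{tB}]^2$ over $[0,\infty)$. Shifting the index $j$ gives $[zB]\le6K[z]$, and hence $\|zB\|\le6K\|z\|$. With the identity, this proves the second claim. The third is the Cauchy–Schwarz inequality applied to $|z(g)|\le\int_0^\infty[ze^{tB}]\,dt$. □

Our remainder coordinate is $z_n=M_n\mu_n+\delta_\partial-y_n\bar\mu$, which satisfies $z_n(h)=0$. When analyzing one step, we write $z,y,M,\eta$ for the values at time $n$, and
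$$u=\|z\|,\qquad \varepsilon=\varepsilon_{n+1},\qquad\varepsilon'=\varepsilon/(1-\varepsilon).$$
Since $z(\bar f)=M\mu_n\bar f$, $z(1_\partial)=1-y$ and $z(1_{\mathcal X})=M-y$,
$$|y-1|\le[z],\qquad|M-1|\le2[z],\qquad|\mu_n\bar f|\le5[z]. \tag{7}$$
Together with Lemma 5.3 and $y\le KM$, this gives
$$M\le2K\ \Longrightarrow\ y+u\le C;\qquad\quad y<\tfrac12\ \Longrightarrow\ [z]\ge\tfrac12\ \text{ and }\ u\ge ct_*^{-1/2}. \tag{8}$$

Let $\xi,\chi,\Lambda$ refer to tour $n+1$, and put $\zeta=\xi/\rho+\delta_\partial-\chi\bar\mu$. Then $\zeta(h)=0$, $\|\zeta\|\le C\Lambda$, and
$$(z_{n+1},y_{n+1})=(1-\varepsilon)\,(z+\varepsilon'\zeta,\ y+\varepsilon'\chi). \tag{9}$$
Because $E_n(\xi/\rho+\delta_\partial)=\pi_n\bar G$,
$$\varepsilon'E_n(\zeta,\chi)=\frac{\varepsilon}{M}(z+zB,\ y)+\varepsilon\varepsilon'(\zeta^\circ,\ \eta h), \tag{10}$$
where $\zeta^\circ=\eta\bar G-(\eta h)\bar\mu$ has $\|\zeta^\circ\|\le C$. Finally, with $p=\pi_nh\le K$, Lemma 5.1 gives
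$$E_n(\chi\Lambda^j)\le Cp,\qquad p\le y/M+\varepsilon\,\eta h. \tag{11}$$

#### 5.1.3. The Drift Inequality

For $0<b\le1$ let $\Psi_b(z,y)=\|z\|/(y+b\|z\|)$, so that $\Psi_b\le1/b$. By (8), the denominator is positive along the algorithm.

**Lemma 5.4.** *Let $q\ge2$ be even. There is a constant $\kappa_0\ge2$ such that the following holds when $\kappa_0t_*\varepsilon\le b\le1$ and $M\le2K$. With $D=y+bu$ and $s=u/D$,*
$$E_n\Psi_b(z_{n+1},y_{n+1})^q\le s^q-N_0-N_1-N_2+C\varepsilon^2(s+\varepsilon)^{q-2},$$
*where*
$$N_0=\frac{q\vartheta\varepsilon\,y\,s^q}{t_*MD},\qquad N_1=\frac{q\varepsilon\,y\,s^{q-2}[z]^2}{4t_*MD^3},\qquad N_2=\frac{\varepsilon^2(\eta h)s^q}{D}.$$

*Proof of Lemma 5.4:* The constants $C,c$ in this proof do not depend on $\kappa_0$. Put $F(r)=\Psi_b(z+r\zeta,y+r\chi)^q$. By (9) and homogeneity, we must bound $E_nF(\varepsilon')$.

*First-order term.* We have $F'(0)=qs^{q-2}D^{-3}(y\langle z,\zeta\rangle-u^2\chi)$. By (10) and Lemma 5.3,
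$$\varepsilon'E_nF'(0)\le-N_0-2N_1-2N_2+C\varepsilon^2s^{q-2}y/D^3. \tag{12}$$

*Long tours.* By (8), $D\ge cbt_*^{-1/2}\ge c\varepsilon$. Also $\Psi_b\le1/\varepsilon$. Hence the remainder $F(\varepsilon')-F(0)-\varepsilon'F'(0)$ is at most $C\Lambda\varepsilon^{-q}$ in absolute value. By Lemma 5.1, its expectation over $\{\Lambda>\varepsilon^{-1/2}\}$ is at most $C\varepsilon^q$.

*Other tours.* Suppose $\Lambda\le\varepsilon^{-1/2}$. For $\kappa_0$ large,
$$b\varepsilon'\|\zeta\|\le Cb(\kappa_0t_*)^{-1/2}\le D/2 .$$
Mark values along the segment $0\le r\le\varepsilon'$ by a subscript $r$, and put $\tilde s=(u+\varepsilon)/D$. Then
$$D_r\ge D/2,\qquad s_r\le C\Lambda\tilde s,\qquad y_r\le y+2\varepsilon\chi. \tag{13}$$

For $\psi(u,y)=u^q(y+bu)^{-q}$, differentiation and the inequalities $y\le D$, $bs\le1$ give
$$|\psi_{uu}|+\frac{\psi_u}{u}\le\frac{Cs^{q-2}y}{D^3},\qquad|\psi_{uy}|\le\frac{Cs^{q-1}}{D^2},\qquad|\psi_{yy}|\le\frac{Cs^q}{D^2}.$$
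The function $F$ is $C^1$. Unless it vanishes identically, it is smooth except possibly at a single zero of $u_r$, with $|u_r'|\le\|\zeta\|$ and $0\le u_r''\le\|\zeta\|^2/u_r$. Using (13) and $\varepsilon/D\le\tilde s$, we obtain
$$|F''(r)|\le C\Lambda^{q+1}\big[\tilde s^{q-2}y/D^3+(\tilde s^{q-1}+\tilde s^q)\chi/D^2\big].$$
By (11), the expected remainder on this event and the last term of (12) are together at most
$$\mathcal R=C\varepsilon^2\big[\tilde s^{q-2}y/D^3+(\tilde s^{q-1}+\tilde s^q)p/D^2\big].$$

*Absorbing $\mathcal R$.* If $y\ge1/2$, then $D\ge1/2$ and $\tilde s\le s+2\varepsilon\le C$. Hence $\mathcal R\le C\varepsilon^2(s+\varepsilon)^{q-2}$.

If $y<1/2$, then (8) gives $[z]\ge1/2$ and, for $\kappa_0$ large, $\tilde s\le2s$. Split $p$ as in (11). Since $s^{q-1}+s^q\le2s^{q-2}u/(bD)$, the terms containing $y$ total at most
$$\frac{C\varepsilon^2s^{q-2}y}{bMD^3}\le\frac{Ct_*\varepsilon}{b}N_1 .$$
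The term containing $\eta h$ is at most
$$C\varepsilon\Big(\frac1u+\frac1D\Big)N_2\le\frac{Ct_*^{1/2}\varepsilon}{b}N_2 .$$
Thus $\mathcal R\le N_1+N_2$ for $\kappa_0$ large. □

#### 5.1.4. The Case $\alpha<1$

Take $\kappa_0$ valid for $q=2$ and $q=4$. For a large constant $\kappa_1\ge\kappa_0$, put
$$n_0=\lceil(\kappa_1t_*)^{1/(1-\alpha)}\rceil,\qquad b_n=\kappa_0t_*\varepsilon_n,\qquad s_n=\Psi_{b_n}(z_n,y_n).$$
For $n\ge n_0$,
$$b_n\le1,\qquad n\varepsilon_n\ge t_*,\qquad \frac{\varepsilon_n}{\varepsilon_{n+1}}\le1+\frac1{n+1}\le1+\frac{2\varepsilon_{n+1}}{\kappa_1t_*}. \tag{14}$$
With $W=y+u$, define
$$J_n=1_{\{M\le2K\}}\,W^{-3}\Big(\frac yM\big([z]^2+u^2\big)+t_*\varepsilon u^2\Big),\qquad H_n=J_n+s_n^2+t_*\varepsilon_n .$$

**Lemma 5.5.** *Almost surely $s_n\to0$. For $n\ge n_0$,*
$$Es_n^2\le Ct_*\varepsilon_n,\qquad\sum_{k=n_0}^{n-1}EH_k\le Ct_*n\varepsilon_n .$$

*Proof of Lemma 5.5:* On $\{M\le2K\}$ apply Lemma 5.4 with $b=b_{n+1}$, so that $s_n\le s\le2s_n$. Differentiating $\Psi_b^q$ in $b$ and using (14) gives
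$$s^q-s_n^q\le q(b_n-b_{n+1})\frac{us^q}D\le\frac{C\varepsilon^2s^q}{\kappa_1D}\le\frac{N_2}2$$
for $\kappa_1$ large. Next, $\varepsilon=b/(\kappa_0t_*)\ge cbu/t_*$, so
$$N_0+\frac{N_2}2\ge\frac{c\varepsilon}{t_*}\,\frac{y+bu}{D}\,s^q=\frac{c\varepsilon}{t_*}s^q .$$
For $q=2$ we also have $N_0+N_1+N_2/2\ge c\varepsilon J_n/t_*$, because $D\le W$. On $\{M>2K\}$ we use $s_{n+1}\le1/\varepsilon$. Altogether, for $q\in\{2,4\}$,
$$E_ns_{n+1}^q\le s_n^q-\frac{c\varepsilon}{t_*}\big(s_n^q+1_{\{q=2\}}J_n\big)+C\varepsilon^2(s_n+\varepsilon)^{q-2}+\varepsilon^{-q}1_{\{M>2K\}}, \tag{15}$$
with $c\le1$ and $C$ independent of $\kappa_1$.

Let $x_n=Es_n^2/\varepsilon_n$. For $\kappa_1$ large, (14), (15) and Lemma 5.2 give
$$x_{n+1}\le\Big(1-\frac{c\varepsilon}{2t_*}\Big)x_n-\frac c{t_*}EJ_n+C\varepsilon. \tag{16}$$

Now fix $\kappa_1$. We have $t_*\varepsilon_{n_0}\ge c$. For $\alpha=1/2$ this holds because $n_0+1\le3(\kappa_1t_*)^2$. For $\alpha>1/2$ it holds because constants may contain powers of $t_*$. Hence $x_{n_0}\le b_{n_0}^{-2}/\varepsilon_{n_0}\le Ct_*$, and induction in (16) gives $x_n\le Ct_*$. Summing (16) gives
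$$\sum_{k=n_0}^{n-1}EJ_k\le Ct_*(t_*+n\varepsilon_n)\le Ct_*n\varepsilon_n .$$
This proves both bounds.

For $q=4$, the last two terms in (15) have expectation at most $Ct_*\varepsilon^3$, which is summable. By the Robbins–Siegmund theorem [21], a nonnegative process converges almost surely if its conditional mean increments are bounded above by a nonnegative, almost surely summable adapted sequence. So $s_n$ converges, and the limit is zero because $Es_n^2\to0$. □

On $\{M_n\le2K\}$, Lemma 5.3 and (8) give $[z_n]^2\le Ct_*s_n^2$. Together with (7) and Lemmas 5.2 and 5.5, this proves (5) for $n\ge n_0$. For $n<n_0$, (5) is immediate from $t_*\varepsilon_n\ge c$. By Borel–Cantelli, $M_n\le2K$ eventually, so almost sure convergence follows as well.

#### 5.1.5. The Case $\alpha=1$

Here we take $b=1$ and $s_n=\Psi_1(z_n,y_n)\le1$. By Lemma 5.2, the event $\mathcal G_n=\{M_n\le2K,\ y_n\ge a/2\}$ fails with probability $O(n^{-2})$. On it, $y/(MD)$ is bounded below by a constant independent of $q$. We can therefore fix an even $q\ge4$ for which $N_0\ge2\varepsilon s_n^q$ on $\mathcal G_n$. For $n\ge C$, Lemma 5.4 gives
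$$E_ns_{n+1}^q\le(1-2\varepsilon)s_n^q+C\varepsilon^2+1_{\mathcal G_n^c}.$$
Induction yields $Es_n^q\le C/n$, and the Robbins–Siegmund theorem yields $s_n\to0$. Almost sure convergence follows as before.

Suppose now that $t_*<2$, so that $2\vartheta/t_*>1$. On $\mathcal G_n$, (7) and Lemma 5.3 give
$$\frac y{MD}=\frac{1-s_n}M\ge1-Cs_n .$$
Lemma 5.4 with exponent $2$ then gives
$$Es_{n+1}^2\le(1-2\vartheta\varepsilon/t_*)Es_n^2+C\varepsilon Es_n^3+C\varepsilon^2 .$$
Use $s_n^3\le\gamma s_n^2+\gamma^{3-q}s_n^q$, with $\gamma>0$ so small that $\omega=2\vartheta/t_*-C\gamma>1$. We get $Es_{n+1}^2\le(1-\omega\varepsilon)Es_n^2+C\varepsilon^2$, and hence $Es_n^2\le C/n$. This proves (5).

### 5.2. Proof of Theorem 3.1: CLT for the Iterates

Assume that $\alpha<1$ or $t_*<2$. In this subsection constants may depend on $t_*$. We use the martingale CLT in the following form [13, Corollary 3.1]. A martingale array is asymptotically $N(0,\sigma^2)$ if its summed conditional variances tend to $\sigma^2$ in probability and the summed fourth moments of its increments tend to zero.

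For bounded $\varphi$ on $\mathcal X$ with $\mu_*\varphi=0$, let
$$\Delta_k(\varphi)=\xi_k(\varphi)/\rho-\pi_{k-1}G\varphi .$$
This martingale difference has fourth moment at most $C\|\varphi\|_\infty^4$. Its conditional variance is $\pi_{k-1}\phi-(\pi_{k-1}G\varphi)^2$, where $\phi(x)=E_x\xi(\varphi)^2/\rho^2$. Applying (5) to $\phi$ and $G\varphi$ gives
$$E\big|E_{k-1}\Delta_k(\varphi)^2-\sigma^2(\varphi)\big|\le C\varepsilon_k^{1/2}\|\varphi\|_\infty^2. \tag{17}$$

With $m_k=M_k\mu_k$, the recursion reads
$$m_k\varphi-m_{k-1}\varphi=\varepsilon_k\big[m_{k-1}(G-I)\varphi+\Delta_k(\varphi)+(1-M_{k-1})\mu_{k-1}G\varphi+\varepsilon_k(\eta_{k-1}-\mu_{k-1})G\varphi\big].$$
By (5) and Cauchy–Schwarz, the last two terms in the bracket have $L^1$ norm at most $C\varepsilon_k\|\varphi\|_\infty$.

Put $\Gamma_n=\varepsilon_1+\dots+\varepsilon_n$ and $\varphi_k=S_{\Gamma_n-\Gamma_k}\bar f$. Then
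$$\|\varphi_k\|_\infty\le2Ke^{-(\Gamma_n-\Gamma_k)/t_*},\qquad \varphi_{k-1}=\varphi_k+\varepsilon_k(G-I)\varphi_k+O(\varepsilon_k^2\|\varphi_k\|_\infty).$$
Telescoping $m_k\varphi_k$ yields
$$E\Big|m_n\bar f-\sum_{k=1}^n\varepsilon_k\Delta_k(\varphi_k)\Big|\le Ce^{-\Gamma_n/t_*}+C\sum_{k=1}^n\varepsilon_k^2e^{-(\Gamma_n-\Gamma_k)/t_*}. \tag{18}$$

We have $\log(\varepsilon_{k-1}/\varepsilon_k)=(\iota+o(1))\varepsilon_k$. For a fixed $\nu\in(\iota,2/t_*)$, it follows that
$$\varepsilon_k/\varepsilon_n\le Ce^{\nu(\Gamma_n-\Gamma_k)},\qquad0\le k\le n.$$
So the right side of (18) is $o(\varepsilon_n^{1/2})$, and $\varepsilon_n^{-2}\sum_k\varepsilon_k^4\|\varphi_k\|_\infty^4\to0$. The same bound dominates the Riemann sums in
$$\sum_{k=1}^n\varepsilon_k\,\frac{\varepsilon_k}{\varepsilon_n}\,\sigma^2(\varphi_k)\longrightarrow\int_0^\infty e^{\iota t}\sigma^2(S_t\bar f)\,dt .$$
By (17), the martingale CLT applies. Since $M_n\to1$, part iii) is proved.

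### 5.3. Proof of Theorem 3.1: Averaging

Let $\alpha<1$. We return to the original convention on constants and the notation of Section 5.1.4. Define
$$\Theta(z,y)=\frac{y\,z(g)}{V},\qquad V=y^2+\|z\|^2,\qquad\Theta_n=\Theta(z_n,y_n).$$
This function is homogeneous of degree zero. Lemma 5.3 and $V\ge W^2/2$ give
$$|\Theta_n|\le t_*\min\{1/2,\,2s_n\}. \tag{19}$$

**Lemma 5.6.** *For $n\ge n_0$,*
$$\mu_n\bar f=\Delta_{n+1}(g)+\frac{\Theta_n-\Theta_{n+1}}{\varepsilon_{n+1}}+U_{n+1}+r_{n+1},$$
*where $E_nU_{n+1}=0$, $EU_{n+1}^2\le Ct_*^2EH_n$ and $E|r_{n+1}|\le CEH_n$.*

*Proof of Lemma 5.6:* On $\{M>2K\}$ set $U_{n+1}=0$. There $E_n|r_{n+1}|\le Ct_*/\varepsilon$, so by Lemma 5.2 this event contributes at most $Ct_*\varepsilon$ to $E|r_{n+1}|$. From now on $M\le2K$, and we write $H=H_n$.

*What $H$ controls.* If $y\ge1/2$, then $y$ and $W$ lie between positive constants. By (7),
$$[z]^2+u^2\le CH,\qquad|1-y/V|\le C([z]+u). \tag{20}$$
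If $y<1/2$, we claim that
$$1+\frac y{W^3}+\frac p{W^2}+\frac{t_*\varepsilon}W\le CH. \tag{21}$$
Indeed, $[z]\ge1/2$ gives $y/(MW^3)\le4J_n$, and (8) gives $\varepsilon/W^2\le Ct_*\varepsilon$. With (11), these bound the two middle terms. If $y\ge u$, then $W\le2y<1$, and the other two terms total at most $4y/W^3$. If $y<u$, then $s_n\ge1/2$ and $t_*\varepsilon/W\le4J_n$. This proves (21).

*Taylor remainder.* The derivative of $\Theta$ in the direction $(\zeta,\chi)$ is
$$\Theta'(\zeta,\chi)=\frac{y\zeta(g)}V-\frac{2y\,z(g)\langle z,\zeta\rangle}{V^2}+\frac{z(g)(u^2-y^2)\chi}{V^2}. \tag{22}$$
For $j\le2$, the $j$-th derivative of $z(g)/V$ in this direction is at most $Ct_*\Lambda^j/W^{j+1}$ in absolute value. The product rule gives
$$|\Theta'|\le Ct_*\Big(\frac\chi W+\frac{y\Lambda}{W^2}\Big),\qquad|\Theta''|\le Ct_*\Big(\frac{\chi\Lambda}{W^2}+\frac{y\Lambda^2}{W^3}\Big). \tag{23}$$

Note that $\varepsilon\le CW$. On $\{\Lambda\le\varepsilon^{-1/2}\}$ we use (13) with $b=1$. On the complement, (19) and (23) bound the Taylor remainder by $Ct_*\Lambda$. Hence (9), (11) and Lemma 5.1 give
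$$\varepsilon^{-1}E_n\big|\Theta_{n+1}-\Theta_n-\varepsilon'\Theta'(\zeta,\chi)\big|\le Ct_*\varepsilon\Big(1+\frac y{W^3}+\frac p{W^2}\Big)\le CH .$$
The last step uses $t_*\varepsilon\le\min\{1,H\}$, together with (21) when $y<1/2$.

*Mean of the first-order term.* Homogeneity gives $\Theta'(z,y)=0$. By (10), Lemma 5.3 and $Bg=-\bar f$,
$$\frac{\varepsilon'}\varepsilon E_n\Theta'(\zeta,\chi)=-\frac yV\mu_n\bar f+\frac{y\,z(g)([z]^2+u^2)}{t_*MV^2}+\varepsilon'\Theta'(\zeta^\circ,\eta h).$$
In absolute value, the second term is at most $4J_n$, and the third is at most $Ct_*\varepsilon/W\le CH$. Moreover,
$$|(1-y/V)\mu_n\bar f|\le CH .$$
For $y\ge1/2$ this follows from (7) and (20). For $y<1/2$ it follows from $|\bar f|\le2$ and (21). The mean is therefore $-\mu_n\bar f+O(H)$.

*Martingale part.* Let $Y=(\varepsilon'/\varepsilon)\Theta'(\zeta,\chi)-\zeta(g)$ and $U_{n+1}=Y-E_nY$. If $y\ge1/2$, then (20) and (22) give $|Y|\le Ct_*\Lambda([z]+u+\varepsilon)$. If $y<1/2$, then (11) and (23) give
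$$E_nY^2\le Ct_*^2(1+p/W^2+y/W^3).$$
In both cases $E_nY^2\le Ct_*^2H$. Since $\zeta(g)-E_n\zeta(g)=\Delta_{n+1}(g)$, the decomposition follows. □

We now sum Lemma 5.6. By (19) and Lemma 5.5, $E|\Theta_k|\le Ct_*^{3/2}\varepsilon_k^{1/2}$. Summation by parts, with $1/\varepsilon_{k+1}-1/\varepsilon_k\le k^{\alpha-1}$, gives
$$E\Big|\sum_{k=n_0}^{n-1}\frac{\Theta_k-\Theta_{k+1}}{\varepsilon_{k+1}}\Big|\le Ct_*^{3/2}\varepsilon_n^{-1/2}.$$
Let $\mathcal M_n=\sum_{k=n_0+1}^n\Delta_k(g)$. Orthogonality of the $U_k$ and Lemma 5.5 yield, for $n\ge n_0$,
$$E\big|n(v_nf-\mu_*f)-\mathcal M_n\big|\le2n_0+C\Big(t_*^{3/2}\varepsilon_n^{-1/2}+t_*^{3/2}(n\varepsilon_n)^{1/2}+t_*n\varepsilon_n\Big). \tag{24}$$

*Part i).* Here $t_*^2\le n_0\le Ct_*^2$. For $n\ge n_0$ we have $t_*\le\sqrt n$, so every term on the right of (24) is at most $Ct_*\sqrt n$. Also $E\mathcal M_n^2\le Ct_*^2n$, since $\|g\|_\infty\le2Kt_*$. For $n<n_0$ the error is at most $2\le Ct_*/\sqrt n$. This proves (4).

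*Part ii).* Constants may now contain powers of $t_*$, so we may assume $n\ge n_0$. The right side of (24) is at most $C(n^{\alpha/2}+n^{1-\alpha})\le Cn^{1/2-\delta}$. The constant in (17) comes from (5) and Lemma 5.1, so it has the permitted form. By (17), $n^{-1/2}\mathcal M_n\Rightarrow N(0,\sigma^2(g))$ and
$$E|\mathcal M_n|\le\big(n\sigma^2(g)+Cn^{1-\alpha/2}\big)^{1/2}\le\sigma(g)\sqrt n+Cn^{1/2-\alpha/4}.$$
Since $\alpha/4\ge\delta$, part ii) follows. □

## 6. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1:* Let $\mathcal X=\{0,1\}^L$. At each step the chain is absorbed with probability $1/4$. Otherwise it deletes its first letter and appends a fair bit. Then $Q$ is irreducible, $\lambda_*=3/4$, $h=1$ and $\mu_*$ is uniform.

Every row of $(Q/\lambda_*)^L$ equals $\mu_*$. So all other eigenvalues vanish, and (1) reads $1<2$. Condition (2) holds with $K_0=2e$ and $\theta=e^{-1/L}$. Since $1/(1-\theta)\le L+1$, (3) allows $K=11$ and $t_*=L$.

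Start from the zero word with $T_0=1$, and let $f$ be the first letter, so that $\mu_*f=1/2$. Attach to the state a counter that starts at zero, increases by one at each transition, and is inherited at restarts. The first letter is zero while the counter is below $L$. Thus $\mu_kf\le d_k/L$, where $d_k$ is the mean of the counter under $\mu_k$.

If tour $k$ starts with counter $I_k$, then
$$d_k-d_{k-1}=\frac{\varepsilon_k}{T_k}\Big(\tau_k(I_k-d_{k-1})+\frac{\tau_k(\tau_k-1)}2\Big).$$
The length $\tau_k$ is independent of $I_k$ and the past, and $E_{k-1}I_k=d_{k-1}$. So the first term contributes zero in expectation. Since $T_k\ge1$ and $E\tau_k(\tau_k-1)=24$, we get $Ed_k\le12\Gamma_k$.

Hence $E\mu_kf\le1/4$ for all $k\le n$ whenever $\Gamma_n\le L/48$. Finally, $\Gamma_n\le\log(n+1)$ for $\alpha=1$, and $\Gamma_n\le(n+1)^{1-\alpha}/(1-\alpha)$ otherwise. □

*Proof of Proposition 4.2:* We use Le Cam's two-point method. Put $\lambda_*=1-1/\rho$ and $r=1/(\rho t_*)$. Choose an acute angle $\phi$ with $\sin\phi=\frac1{10}\min\{1,t_*/\sqrt n\}$, and let
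$$Q_\pm=(\lambda_*-r)I+r\begin{pmatrix}\pm\sin\phi&\cos\phi\\ \cos\phi&\mp\sin\phi\end{pmatrix}.$$
The diagonal entries are at least $1/4$, and the absorption probabilities are at least $1/(2\rho)$. The eigenvalues are $\lambda_*$ and $\lambda_*-2r$. The principal eigenvector of $Q_+$ is proportional to $(1+\sin\phi,\cos\phi)$, and that of $Q_-$ is its reversal.

It follows that $1/2\le h\le2$ and $G1\le h/\min h\le2$. Also
$$S_tf-\mu_*(f)h=e^{-2t/(t_*+2)}\big(f-\mu_*(f)h\big).$$
So both matrices belong to the stated class. Their values of $\mu_*(\{1\})$ differ by $\tan(\phi/2)\ge\frac12\sin\phi$.

From either state, the relative entropy between the two transition laws is at most their chi-square divergence. This is at most
$$4r^2(4+2\rho)\sin^2\phi\le16\rho r^2\sin^2\phi .$$
By the chain rule [11], the relative entropy between the laws of the complete observation records is at most this number times the expected number of transitions. It is therefore at most $48n\sin^2\phi/t_*^2\le0.48$.

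Pinsker's inequality bounds the total variation distance between these laws by $1/2$. The two risks thus add up to at least $\frac14\sin\phi$, and one of them is at least $\frac18\sin\phi$. □

## 7. Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1:* By Theorem 3.1, $n^{1/2}(A_n-A_n')$ is tight. So $P(\hat v_n=A_n')\to1$, which gives the CLT.

If $t_*\ge\log(n+1)$, then $|\hat v_n-A_n|\le t_*/\sqrt n$, and the bound follows from (4). Otherwise we use the fact that $\hat v_n$ lies between $A_n$ and $A_n'$. Since $\sigma(g)\le3K^2t_*$, part ii) bounds the mean error of $A_n'$ by
$$3K^2t_*n^{-1/2}+c_0(K/a)^{c_0}(\log(n+1))^{c_0}n^{-2/3},$$
which has the required form. □

*Proof of Corollary 4.2:* Pass to the chain of automorphism classes of nonempty infected sets, which is irreducible and aperiodic. The algorithm projects to the algorithm for this chain. Let $o$ be the class of singletons.

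Under common random choices, the infection started from a set is the union of the infections started from its points. Therefore
$$P_o(\tau>k)\le P_x(\tau>k)\le LP_o(\tau>k).$$
Since $h(x)=\lim_k\lambda_*^{-k}P_x(\tau>k)$, we get $h(o)\le h\le Lh(o)$. Hence $1/L\le h\le L$ and $G1\le h/h(o)\le L$.

Every tour visits $o$ before absorption. The strong Markov property gives $G(x,\cdot)\ge G(o,\cdot)$. So the stochastic matrix $\hat G(x,x')=G(x,x')h(x')/h(x)$, whose invariant law is $h\mu_*$, satisfies
$$\hat G(x,\cdot)\ge L^{-1}\hat G(o,\cdot).$$
By Doeblin's argument, $e^{t(\hat G-I)}$ contracts the oscillation of a function by the factor $e^{-t/L}$. Since $S_tf=h\,e^{t(\hat G-I)}(f/h)$,
$$\|S_tf-\mu_*(f)h\|_\infty\le2Le^{-t/L}\|f\|_\infty .$$
Apply (4) with $K=2L$, $t_*=L$ and $a\ge1/L$. □
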